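# The Best Second-Order Lower Bound on the Expectation of a Convex Function from Finitely Many Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random variable on a bounded interval has known mean and variance, and a convex function has been evaluated at $n\ge3$ arbitrary points. We find in closed form the largest lower bound on the expectation that this information permits. On the seven points used by Dokov and Morton, it is never below their bound, and it is strictly larger when the function is strictly convex and their parameters are interior. For Lipschitz functions, adaptively chosen points bring it within $O(n^{-2})$ of the value of the moment problem, and this order is optimal. We also give convergent bounds on a hyperrectangle, for independent components and, if the function is continuous, for any nonsingular covariance matrix.

*Key words:* bounds in stochastic programming; generalized moment problems; convex interpolation

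## 1. Introduction

This paper determines the best lower bound on $Ef(\xi)$ when $\xi$ is known only through a bounded interval of support, its mean and its variance, and the convex function $f$ is known only through finitely many values. Such information is typical of stochastic programming, where each value of $f$ requires solving an optimization problem.

With the mean alone, the sharp bounds are Jensen's [6] from below and the Edmundson–Madansky bound [9] from above. With the variance as well, the sharp lower bound is the value of a generalized-moment problem (GMP); see Karr [7] and Kreĭn and Nudel'man [8]. This problem is solved for special functions, such as those with a convex derivative ([8], Timpanaro [17]) and piecewise polynomials (Bertsimas and Popescu [1]); see also Popescu [12]. Maggioni and Spinelli [10] survey bounding methods for stochastic programs.

For an arbitrary convex function, Edirisinghe [5] obtains a second-order lower bound from two function values. Dokov and Morton [4, Theorem 3.1] strengthen it to a family $L(y,z)$ that uses seven values. These are the strongest closed-form bounds of this kind that we know of. They need not equal the GMP value, and [4, §7] raises the question of tighter bounds that keep a closed form and a geometric meaning.

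Our main result gives such a bound for every set of at least three evaluation points, and shows that no bound computed from the same information is larger. In particular, it dominates $L(y,z)$ with no further evaluations. Moreover, with only five evaluations, its gain over Jensen's bound can exceed the gain of the optimized $L(y,z)$ by an arbitrarily large factor.

Several ingredients have precedents. Sullivan et al. [15] optimize jointly over a distribution and a partially observed Lipschitz function, and solve the resulting problem numerically. Extended secants give the pointwise lower envelope of all convex interpolants; see Siem et al. [14]. That envelope is generally not convex, and substituting it for $f$ can lose information (§6). Optimization over the convex curves through given points occurs in the bounds of Mehran [11] for the Gini index and of Davis et al. [3] for option prices. There the curve is integrated against a fixed measure. Here the measure varies too. Our key step shows that the worst interpolant can be taken to follow secants of the data, except possibly for one line carrying a two-point distribution.

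Section 2 formulates the moment problem. Section 3 proves the bound and compares it with $L(y,z)$. Section 4 treats the choice of evaluation points, and §5 treats random vectors. Numerical values are given in §6 and a summary in §7.

## 2. A generalized-moment problem with function data

Let $\mathcal P$ be the set of distributions on $[a,b]$ with mean $m$ and variance $\sigma^2$. We assume throughout that
$$0<\sigma^2<\bar\sigma^2=(m-a)(b-m).$$
In the two excluded boundary cases the distribution is unique. The one with variance $\bar\sigma^2$ is carried by $\{a,b\}$, and we call it the *endpoint distribution*. For convex $f:[a,b]\to\mathbb R$, the GMP value is
$$V(f)=\inf_{P\in\mathcal P}E^Pf .$$

Suppose $f$ is known only at the *nodes* $T=\{t_1<\dots<t_n\}\subset[a,b]$, where $n\ge3$. Write $f_i=f(t_i)$. Let $\mathcal G$ be the set of convex functions $g:[a,b]\to\mathbb R$ that agree with $f$ on $T$. A bound that uses only these data and is valid for all convex functions must hold for every member of $\mathcal G$. The best such bound is therefore
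$$V_T(f)=\inf_{g\in\mathcal G}\ \inf_{P\in\mathcal P}E^Pg. \tag{1}$$
We have $V_T(f)\le V(f)$, and adding nodes cannot decrease $V_T(f)$.

For $x_1<x_2<x_3$, the unique weights with total one, mean $m$ and variance $\sigma^2$ are
$$p_1=\frac{\sigma^2+(m-x_2)(m-x_3)}{(x_2-x_1)(x_3-x_1)},\quad
p_2=\frac{(m-x_1)(x_3-m)-\sigma^2}{(x_2-x_1)(x_3-x_2)},\quad
p_3=\frac{\sigma^2+(m-x_1)(m-x_2)}{(x_3-x_1)(x_3-x_2)}. \tag{2}$$
As $\sigma^2$ grows, $p_1$ and $p_3$ increase and $p_2$ decreases.

**Lemma 2.1.** *Let $g$ be convex on $[a,b]$. For $X$ in $[a,b]$ with mean $m$ and $0\le\theta\le1$, put $X_\theta=m+\theta(X-m)$. Then $Eg(X_\theta)\le Eg(X)$. Moreover,*
$$V(g)=\inf\{Eg(X):\ a\le X\le b,\ EX=m,\ \operatorname{var}X>\sigma^2\},$$
*and the infimum may be restricted to $X$ supported in a compact subset of $(a,b)$.*

**Proof.** Convexity and Jensen's inequality give $Eg(X_\theta)\le(1-\theta)g(m)+\theta Eg(X)\le Eg(X)$. Choosing $\theta$ with $\operatorname{var}X_\theta=\sigma^2$ shows that $V(g)$ is at most the infimum. Choosing $\theta<1$ close to one proves the last assertion. Conversely, mixing $P\in\mathcal P$ with the endpoint distribution, with weight $\varepsilon$, raises the variance and changes $E^Pg$ by $O(\varepsilon)$. □

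## 3. The best second-order lower bound

Let $N_i=(t_i,f_i)$, $t_0=a$ and $t_{n+1}=b$. For $1\le j\le n-1$, let $\ell_j$ be the line through $N_j$ and $N_{j+1}$, and let $\delta_j$ be its slope. Put $\delta_0=-\infty$ and $\delta_n=+\infty$. Let $\ell_{-1},\ell_0,\ell_n,\ell_{n+1}$ be the vertical lines at $a,t_1,t_n,b$, respectively. The *corners* are the points
$$C_j=\ell_{j-1}\cap\ell_{j+1},\qquad j=0,\dots,n.$$
If these two lines are parallel, they coincide by convexity, and $C_j$ is omitted. The abscissa of $C_j$ lies in $[t_j,t_{j+1}]$. A selection from the list $N_1,\dots,N_n,C_0,\dots,C_n$ is *admissible* if it contains no two corners with consecutive indices.

For $1\le i\le n$ and $\delta_{i-1}<s<\delta_i$, the line of slope $s$ through $N_i$ meets $\ell_{i-2}$ at an abscissa $u_i(s)\in[t_{i-1},t_i]$. It meets $\ell_{i+1}$ at an abscissa $v_i(s)\in[t_i,t_{i+1}]$. An infimum over the empty set is $+\infty$.

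**Theorem 3.1.** *Let $f:[a,b]\to\mathbb R$ be convex, let $\xi$ have support in $[a,b]$, mean $m$ and variance $\sigma^2\in(0,\bar\sigma^2)$, and let $T\subset[a,b]$ have $n\ge3$ points. Then*
$$Ef(\xi)\ \ge\ \Lambda_T(f)=\min\{M_1,M_2,M_3\}, \tag{3}$$
*where*

- *$M_1$ is the infimum of $f_i+s(m-t_i)$ over all $i$ and $s\in(\delta_{i-1},\delta_i)$ with $(m-u_i(s))(v_i(s)-m)>\sigma^2$;*
- *$M_2$ is the minimum of $[(x_2-m)y_1+(m-x_1)y_2]/(x_2-x_1)$ over admissible pairs of points $(x_k,y_k)$ with $x_1<x_2$ and $(m-x_1)(x_2-m)>\sigma^2$;*
- *$M_3$ is the minimum of $p_1y_1+p_2y_2+p_3y_3$ over admissible triples of points $(x_k,y_k)$ with $x_1<x_2<x_3$ whose weights (2) satisfy $p_1\ge0$, $p_2>0$, $p_3\ge0$.*

*Moreover, $\Lambda_T(f)=V_T(f)$. Thus no valid bound that uses only $a,b,m,\sigma^2$ and the values of $f$ on $T$ is larger.*

When the lines involved are not vertical,
$$u_i(s)=t_i-\frac{f_i-\ell_{i-2}(t_i)}{s-\delta_{i-2}},\qquad v_i(s)=t_i+\frac{f_i-\ell_{i+1}(t_i)}{\delta_{i+1}-s}.$$
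So the condition in $M_1$ is an inequality of degree at most two in $s$. It requires $t_{i-1}<m<t_{i+1}$, which holds for at most two indices. Evaluating (3) thus takes $O(n^3)$ arithmetic operations and at most two square roots.

The proof uses the standard polygonal interpolants (see, e.g., Taylor et al. [16]). For $s\in\mathbb R^n$ with $\delta_{i-1}\le s_i\le\delta_i$, put
$$e_i(x)=f_i+s_i(x-t_i),\qquad g_s=\max_i e_i .$$
The difference $e_{i+1}-e_i$ is nondecreasing, nonpositive at $t_i$, and nonnegative at $t_{i+1}$. Hence $g_s\in\mathcal G$, and $g_s=\max\{e_j,e_{j+1}\}$ on $[t_j,t_{j+1}]$, with $e_0$ and $e_{n+1}$ left out.

The *cells* are $I_0=[a,t_1)$, $I_n=(t_n,b]$, and $I_j=(t_j,t_{j+1})$ for $1\le j\le n-1$. The *vertices* of $g_s$ are $a$, $b$ and the abscissae of its kinks in $(a,b)$. Each cell contains at most one vertex. For $1\le j\le n-1$, the cell $I_j$ contains one exactly when $s_j<\delta_j<s_{j+1}$. Changing $s_i$ alters $g_s$ only on $I_{i-1}\cup I_i$.

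**Lemma 3.1.** *Let $\delta_{i-1}<s_i<\delta_i$. Let $P$ be carried by three vertices of $g_s$, all with positive weight, of which one is in $I_{i-1}$ and one is in $I_i$. Write $s(\varepsilon)$ for $s$ with $s_i$ replaced by $s_i+\varepsilon$. Suppose that*
$$E^{P'}g_{s(\varepsilon)}\ge E^Pg_s$$
*for all sufficiently small $|\varepsilon|$ and all $P'$ on $[a,b]$ with the mean and variance of $P$. Then, for each sufficiently small $|\varepsilon|$, equality holds for some such $P'$.*

**Proof.** Call the atoms $u\in I_{i-1}$, $v\in I_i$ and $w$. Since $g_s=e_i$ on $[u,v]$, the vertex $w$ lies outside this interval. After a reflection we may assume $w>v$. Then $v$ is a kink and $w\ge t_{i+1}$. Either $u$ is a kink, or $i=1$ and $u=a$.

The distribution $P$ minimizes $Eg_s$ among distributions on the vertices with its two moments. Linear programming duality gives a polynomial $q$ of degree at most two with $q\le g_s$ at all vertices and equality at $u,v,w$. Because $v$ is a kink, $q$ is strictly convex. Hence $q\le g_s$ on all of $[a,b]$.

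Subtract $e_i$, translate, and rescale both axes, so that
$$t_i=0,\qquad e_i=0,\qquad v-u=1,\qquad q(x)=(x-u)(x-v).$$
Put $U=-u$, so $U,v>0$ and $U+v=1$. Let $1/\beta$ be the slope of $g_s$ just right of $v$. Let $-1/\alpha$ be its slope just left of $u$, with $\alpha=0$ if $u=a$. From $q\le g_s$ we get $0\le\alpha<1$ and $0<\beta<1$. Convexity gives $q(w)=g_s(w)\ge(w-v)/\beta$, that is,
$$w-u\ge1/\beta,\qquad w-v\ge(1-\beta)/\beta. \tag{4}$$

Now replace $e_i$ by $\varepsilon x$. The vertices $u$ and $v$ move to
$$u_\varepsilon=\frac{u}{1+\alpha\varepsilon},\qquad v_\varepsilon=\frac{v}{1-\beta\varepsilon},$$
and the value at $w$ is unchanged. By continuity of (2), for small $|\varepsilon|$ there is a distribution $P_\varepsilon$ on $\{u_\varepsilon,v_\varepsilon,w\}$ with the mean and variance of $P$. The quadratic interpolating $g_{s(\varepsilon)}$ at these points is
$$q_\varepsilon(x)=\varepsilon x+\lambda_\varepsilon(x-u_\varepsilon)(x-v_\varepsilon),\qquad
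\lambda_\varepsilon=\frac{(w-u)(w-v)-\varepsilon w}{(w-u_\varepsilon)(w-v_\varepsilon)} .$$
Therefore
$$F(\varepsilon):=E^{P_\varepsilon}g_{s(\varepsilon)}=E^{P_\varepsilon}q_\varepsilon=E^Pq_\varepsilon .$$
By hypothesis $F$ has a local minimum at zero. We show that it is constant near zero.

Using $w/[(w-u)(w-v)]=U/(w-u)+v/(w-v)$, we find $\lambda_\varepsilon=1-\kappa\varepsilon+O(\varepsilon^2)$, where
$$0<\kappa=\frac{(1-\alpha)U}{w-u}+\frac{(1-\beta)v}{w-v}\le\beta(1-\alpha U)=:\bar\kappa . \tag{5}$$
The upper bound follows from (4). The value $q_\varepsilon(w)$ is constant, while
$$\begin{aligned}
q_\varepsilon(u)&=\varepsilon u\Big[1-\frac{\alpha\lambda_\varepsilon(v_\varepsilon-u)}{1+\alpha\varepsilon}\Big]
=-U(1-\alpha)\varepsilon+\alpha U(\beta v-\alpha-\kappa)\varepsilon^2+O(\varepsilon^3),\\
q_\varepsilon(v)&=\varepsilon v\Big[1-\frac{\beta\lambda_\varepsilon(v-u_\varepsilon)}{1-\beta\varepsilon}\Big]
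=v(1-\beta)\varepsilon+\beta v(\kappa+\alpha U-\beta)\varepsilon^2+O(\varepsilon^3).
\end{aligned} \tag{6}$$
The condition $F'(0)=0$ says that $P(\{u\})U(1-\alpha)$ and $P(\{v\})v(1-\beta)$ have a common value $c>0$. Hence $F''(0)=2cH(\kappa)$, where
$$H(\kappa)=\frac{\alpha(\beta v-\alpha-\kappa)}{1-\alpha}+\frac{\beta(\kappa+\alpha U-\beta)}{1-\beta}.$$
This function is affine in $\kappa$, and
$$H(\bar\kappa)=-\frac{\alpha^2}{1-\alpha},\qquad
H(0)=\alpha\beta\Big(\frac v{1-\alpha}+\frac U{1-\beta}\Big)-\frac{\alpha^2}{1-\alpha}-\frac{\beta^2}{1-\beta}.$$
We have $H(0)<0$. This is clear if $\alpha=0$. If $\alpha>0$, it holds because the first term is at most $\gamma^2/(1-\gamma)$, where $\gamma=\max\{\alpha,\beta\}$.

Thus $F''(0)\ge0$ forces $\alpha=0$ and $\kappa=\bar\kappa$. Equality in (5) gives $w-u=1/\beta$, and then $\lambda_\varepsilon=1-\beta\varepsilon$ exactly. Now (6) reads $q_\varepsilon(u)=\varepsilon u$ and $q_\varepsilon(v)=\varepsilon v(1-\beta)$. So $F$ is affine near zero, with slope $F'(0)=0$. □

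**Proof of Theorem 3.1.** It suffices to show that $\Lambda_T(f)=V_T(f)$. Let $M$ be the infimum of $EY$ over random points $(X,Y)$ that are carried by an admissible selection and satisfy $EX=m$ and $\operatorname{var}X>\sigma^2$.

*Step 1: $M=\min\{M_2,M_3\}$.* Each pair in $M_2$ carries such a random point. So does each triple in $M_3$, once $\sigma^2$ in (2) is increased slightly. By continuity, $M\le\min\{M_2,M_3\}$.

Conversely, fix such an $(X,Y)$ and let $\sigma^2<\tau^2\le\operatorname{var}X$. Minimize the expected ordinate over distributions on the same selection whose abscissa has mean $m$ and variance at least $\tau^2$. A basic optimal solution of this linear program either has two atoms, or has three atoms with distinct abscissae and variance exactly $\tau^2$. If the first case occurs for some $\tau$, then $EY\ge M_2$. Otherwise one triple occurs along a sequence $\tau\downarrow\sigma$. Its limiting weights satisfy $p_1,p_3\ge0$, and $p_2>0$ because $p_2$ increases as the variance decreases. Then $EY\ge M_3$.

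*Step 2: $V_T(f)\le\min\{M_1,M\}$.* Take $(X,Y)$ as in the definition of $M$. For every corner $C_j$ in its selection, set $s_j=\delta_{j-1}$ and $s_{j+1}=\delta_{j+1}$, ignoring indices outside $1,\dots,n$. By admissibility, no slope is assigned twice.

Alternatively, take $i$ and a slope $s_i$ that are feasible for $M_1$. Let $(X,Y)$ be carried by the two points of $e_i$ above $u_i(s_i)$ and $v_i(s_i)$, with $EX=m$. Then $\operatorname{var}X>\sigma^2$ and $EY=e_i(m)$. Set $s_{i-1}=\delta_{i-2}$ and $s_{i+1}=\delta_{i+1}$, again ignoring indices out of range.

In both cases, give the remaining slopes any finite permitted values. Only $s_1$ and $s_n$ can be infinite. By construction, $s_1=-\infty$ implies $X\ge t_1$, and $s_n=+\infty$ implies $X\le t_n$.

Let $\phi$ be the maximum of the lines $e_k$ with finite slope. On $[t_j,t_{j+1}]$ it is the maximum of those among $e_j,e_{j+1}$ that have finite slope, so $\phi(X)\le Y$. Choose $\theta<1$ with $\operatorname{var}X_\theta=\sigma^2$. Then $X_\theta>t_1$ if $s_1=-\infty$, and $X_\theta<t_n$ if $s_n=+\infty$. Replacing the infinite slopes by sufficiently steep finite ones therefore gives $g_s\in\mathcal G$ that agrees with $\phi$ at the finitely many values of $X_\theta$. By Lemma 2.1,
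$$V_T(f)\le Eg_s(X_\theta)=E\phi(X_\theta)\le E\phi(X)\le EY .$$

*Step 3: $V_T(f)\ge\min\{M_1,M\}$.* Let $g\in\mathcal G$, and let $P_0$ have mean $m$, variance $\tau^2>\sigma^2$, and compact support in $(a,b)$. By Lemma 2.1, it is enough to prove $E^{P_0}g\ge\min\{M_1,M\}$.

Choose subgradients of $g$ at the nodes in $(a,b)$, and sufficiently steep slopes at any node equal to $a$ or $b$. This gives $g_s\le g$ on the support of $P_0$. For $K>\max_{1\le j<n}|\delta_j|$, let $S_K$ be the compact box of permitted slope vectors with $s_1\ge-K$ and $s_n\le K$. For all large $K$,
$$W_K:=\min\{E^Pg_s:\ s\in S_K,\ P\text{ on }[a,b]\text{ has mean }m\text{ and variance}\ge\tau^2\}\le E^{P_0}g. \tag{7}$$
The minimum exists by weak compactness. Among the minimizers, choose $(s,P)$ with the largest variance and, subject to that, the largest $\sum_is_i$.

In any minimizer of largest variance, the distribution is carried by the vertices of the polygon. Indeed, mass between consecutive vertices could be split between them, preserving the mean and the objective and raising the variance. Passing to a basic solution on the vertices with the same moments, we may assume that $P$ has two or three atoms. Call a cell *occupied* if it contains an atom. We claim the following for $1\le i\le n$.

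(∗) If $I_i$ is occupied and $I_{i-1}$ is not, then $s_i$ is at the lower end of its range in $S_K$. If $I_{i-1}$ is occupied and $I_i$ is not, then $s_i$ is at the upper end.

If the first assertion fails, decrease $s_i$ slightly. For $i=n$ the atom is $b$, and the objective falls. For $i<n$ the atom is the kink where $e_i=e_{i+1}$. The objective is then unchanged, but the atom is no longer a vertex. Both outcomes are impossible. The second assertion is symmetric.

If both $I_{i-1}$ and $I_i$ are occupied, then $\delta_{i-1}<s_i<\delta_i$ by the criterion for a cell to contain a vertex.

*Case 1: $P$ has just two atoms, $u\in I_{i-1}$ and $v\in I_i$, for some $i$.* Then $W_K=e_i(m)$. For $i\ge3$, (∗) gives $e_{i-1}=\ell_{i-2}$, so $u=u_i(s_i)$. For $i\le2$, the definitions give $u\ge u_i(s_i)$. Likewise $v\le v_i(s_i)$. Since $(m-u)(v-m)\ge\tau^2>\sigma^2$, we obtain $W_K\ge M_1$.

*Case 2: all other configurations.* If both $I_{i-1}$ and $I_i$ are occupied, then $P$ has three atoms. Were $s_i$ interior to its range in $S_K$, Lemma 3.1 would give a minimizer with the same variance and a larger $s_i$. So either $i=1$ and $s_1=-K$, or $i=n$ and $s_n=K$.

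Together with (∗), this shows that whenever $I_j$ is occupied and $1\le j\le n-1$, the slope $s_j$ is at its lower end and $s_{j+1}$ is at its upper end. We can now identify the point of the graph of $g_s$ above each atom.

- Above a node $t_i$, it is $N_i$.
- Above $I_j$ with $2\le j\le n-2$, it is $C_j$.
- Above $I_1$, it is the intersection of $\ell_2$ with the line of slope $-K$ through $N_1$. This point tends to $C_1$ as $K\to\infty$. The cell $I_{n-1}$ is symmetric.
- Above $I_0$, it is $C_0$ if $I_1$ is unoccupied. Otherwise it is $(a,\,f_1+K(t_1-a))$, with $t_1>a$, and we call it a *high point*. The cell $I_n$ is symmetric.

If Case 1 occurs for some large $K$, then (7) finishes the proof. Otherwise, take a sequence $K\to\infty$ along which the same cells and nodes carry atoms and the weights converge. The ordinates of high points tend to $+\infty$, and all other ordinates stay bounded. By (7), the weights of the high points tend to zero. Their contributions to $W_K$ are eventually nonnegative.

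Once the high points are dropped, no two occupied cells are adjacent. The limit is thus a random point $(X,Y)$ on an admissible selection with $EX=m$, $\operatorname{var}X\ge\tau^2$ and $EY\le E^{P_0}g$. Hence $E^{P_0}g\ge M$. □

We now compare (3) with the bound of Dokov and Morton. In their notation,
$$A_y=m-\frac{\sigma^2}{y-m},\qquad B_z=m+\frac{\sigma^2}{m-z},\qquad A=A_b,\qquad B=B_a .$$
Put $\rho(x)=(f(x)-f(m))/(x-m)$. After rearrangement, [4, Theorem 3.1] states that $V(f)\ge L(y,z)$ for every convex $f$, $y\in[B,b]$ and $z\in[a,A]$, where
$$L(y,z)=f(m)+\sigma^2\min\Big\{\frac{\rho(B)-\rho(A_y)}{y-a},\ \frac{\rho(y)-\rho(A)}{b-a},\ \frac{\rho(B_z)-\rho(A)}{b-z},\ \frac{\rho(B)-\rho(z)}{b-a}\Big\}. \tag{8}$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $y\in[B,b]$ and $z\in[a,A]$, and let $T$ contain $z,A_y,A,m,B,B_z,y$. Then $\Lambda_T(f)\ge L(y,z)$. The inequality is strict if $f$ is strictly convex, $B<y<b$ and $a<z<A$.*

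**Proof.** The bound (8) is the same for every $g\in\mathcal G$, so it is at most $V_T(f)=\Lambda_T(f)$.

For strictness, normalize $m=f(m)=0$ and suppose that equality holds. Steps 1 and 2 give a sequence of pairs $(g,P)\in\mathcal G\times\mathcal P$, each $P$ with at most three atoms, such that $E^Pg\to L(y,z)$. We pass to subsequences freely. Since (8) is symmetric under reflection, we may assume that $P$ has exactly one positive atom $x_3$.

Then $P$ is a mixture, with weights $\omega$ and $1-\omega$, of the mean-zero distributions on $\{x_1,x_3\}$ and $\{x_2,x_3\}$, where $x_1\le x_2\le0$. The variance condition reads
$$\bar A:=\omega x_1+(1-\omega)x_2=-\sigma^2/x_3 ,$$
so $x_3\ge B$ and $\bar A\le A$. Let $\rho(x)$ now denote the nondecreasing function $g(x)/x$, which has the same values at the nodes as before. The function $\psi(x)=x_3g(x)-xg(x_3)$ is convex. For $x<0$ it equals $x_3|x|(\rho(x_3)-\rho(x))\ge0$. Therefore
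$$E^Pg=\frac{\omega\psi(x_1)}{x_3-x_1}+\frac{(1-\omega)\psi(x_2)}{x_3-x_2}
\ge\frac{\omega\psi(x_1)+(1-\omega)\psi(x_2)}{x_3-x_1}
\ge\frac{\psi(\bar A)}{x_3-x_1}=\sigma^2\frac{\rho(x_3)-\rho(\bar A)}{x_3-x_1}. \tag{9}$$

Suppose $x_3>y$ along the sequence. The last quotient in (9) is at least the second quotient in (8), which is positive. Convergence to $L(y,z)$ thus forces $x_3\to b$ and $\rho(x_3)\to\rho(y)$. But $g(x_3)$ lies on or above the secant through the data at $B$ and $y$, whose slope exceeds $\rho(y)$. As $b>y$, this is a contradiction.

So $x_3\le y$, and the last quotient in (9) is at least the first quotient in (8). Hence that quotient attains the minimum in (8), $x_1\to a$, $x_3\to y$, and both inequalities in (9) become tight. Also $z\ne A_y$, since otherwise the fourth quotient in (8) would be smaller than the first.

Because $\bar A\to A_y>a$, both $1-\omega$ and $x_2-x_1$ stay away from zero. Tightness of the first inequality then gives $\psi(x_2)\to0$. If $x_2\le A$, then $\psi(x_2)\ge B|A|(\rho(B)-\rho(A))>0$. So eventually $x_2>A$.

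The chord of $g$ over $[x_1,x_2]$ minus $g$ is nonnegative and concave on that interval. By tightness of the second inequality, it tends to zero at $\bar A$, which stays away from both ends. It therefore tends to zero uniformly. The data above the three distinct nodes $z,A_y,A$ are then collinear, contrary to strict convexity. □

**Corollary 3.2.** *Let $[a,b]=[-1,1]$, $m=0$, $0<\sigma<1$ and $f(x)=x^2$, so that Jensen's bound is zero. Then $L(y,z)\le\sigma^3$ for all $y$ and $z$. With $r=\sigma^{2/3}/2$, the five nodes $T=\{0,\pm r^2,\pm r\}$ give $\Lambda_T(f)\ge\frac38\sigma^{8/3}$. Hence $\Lambda_T(f)/\max_{y,z}L(y,z)\to\infty$ as $\sigma\to0$.*

**Proof.** Here $y\ge B=\sigma^2$. The first two terms of (8) are $\sigma^4/y$ and $\sigma^2(y+\sigma^2)/2\le\sigma^2y$, so the smaller is at most $\sigma^3$.

Every $g\in\mathcal G$ satisfies $g(x)\ge-r^2|x|$ for $|x|\le r^2$, $g(x)\ge r^2|x|$ for $r^2\le|x|\le r$, and $g(x)\ge r|x|$ for $r\le|x|\le1$. In each case $g(x)\ge rx^2-2r^4$. The expectation of the right side is $\frac38\sigma^{8/3}$. □

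Unlike (8), the bound (3) is not given as the least of a fixed list of expectations, because the corners move with the function values. Its optimality also concerns function values only. Subgradients, when available, are additional information and may yield more.

## 4. Optimizing the bounds

The only remaining choice is the set of nodes. For an interval $I=[l,r]$, put
$$\Delta(I)=f(l)+f(r)-2f\big((l+r)/2\big).$$
Given a tolerance $\eta>0$, start from $[a,b]$ and repeatedly bisect any interval with $\Delta(I)>\eta$. When none remains, let $T$ consist of the endpoints and midpoints of the final intervals.

The counting argument below is standard in adaptive approximation (Birman and Solomjak [2]), and the rate is familiar from sandwich algorithms (Rote [13], Siem et al. [14]). Part (ii) shows that bounding the single number $V(f)$ from function values permits no better worst-case rate.

**Theorem 4.1.** *Let $0<\sigma^2<\bar\sigma^2$.*

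*(i) If $f$ is convex with Lipschitz constant $\Gamma$ and $0<\eta\le\Gamma(b-a)$, the procedure stops after at most $1+6\sqrt{\Gamma(b-a)/\eta}$ evaluations, and*
$$V(f)-\eta\le\Lambda_T(f)\le V(f).$$

*(ii) There is $c>0$, depending only on $a,b,m,\sigma$, such that for $f(x)=x^2$ every set of $n\ge3$ nodes has $V(f)-\Lambda_T(f)\ge c/n^2$.*

**Proof.** (i) On a final interval $I$, let $\pi\ge f$ be the broken line through its three data points. On each half of $I$, any $g\in\mathcal G$ lies on or above the extended secant of the other half. Hence $g\ge\pi-\Delta(I)\ge f-\eta$, and the inequalities follow from Theorem 3.1.

The number $\Delta(I)$ is $|I|/2$ times the difference of the secant slopes on the two halves. Its sum over the dyadic intervals of level $k$ is therefore at most $\Gamma(b-a)2^{-k}$. With $R=\Gamma(b-a)/\eta$, at most $\min\{2^k,R2^{-k}\}$ of these intervals are bisected. Choose $k_0$ with $\sqrt R/2<2^{k_0}\le\sqrt R$. The total number of bisections is at most
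$$2^{k_0+1}-1+R2^{-k_0}\le3\sqrt R-1.$$
There are three initial evaluations and two more for each bisection.

(ii) The pair of moments is interior to the set of feasible pairs. So some $P\in\mathcal P$ is a mixture that gives weight $\omega>0$ to the uniform distribution on $[a,b]$. The maximum of the tangents at the nodes is $g(x)=x^2-\operatorname{dist}(x,T)^2$, and $g\in\mathcal G$. The set where $\operatorname{dist}(x,T)\le t$ has length at most $2nt$. Since $V(f)=E^Pf$,
$$V(f)-\Lambda_T(f)\ge E^P(f-g)\ge\omega\int_0^{(b-a)/(2n)}2t\Big(1-\frac{2nt}{b-a}\Big)dt=\frac{\omega(b-a)^2}{12n^2}.\qquad\square$$

## 5. Multivariate extensions

Let $f$ be real-valued and convex on $\Xi=\prod_{i=1}^d[a_i,b_i]$. Such a function is bounded. It is also Borel measurable, being continuous on the relative interior of each face. Let $\xi$ take values in $\Xi$, with mean $\mu$ and nonsingular covariance matrix $\Sigma$.

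Take finite grids $T_i\subset[a_i,b_i]$ that contain $a_i$ and $b_i$ and have largest gap $h_i$. Put
$$\theta=\max\{r^{\mathsf T}\Sigma^{-1}(x-\mu):\ x\in\Xi,\ |r_i|\le h_i\text{ for all }i\}.$$
Call the grid *fine* if $\theta<1$. Let $\mathcal R$ be the polytope of distributions on $\prod_iT_i$ with mean $\mu$ and covariance matrix $(1-\theta)^2\Sigma+D$, where $D$ is diagonal and $0\le D_{ii}\le h_i^2/4$.

The next lemma combines two known devices: splitting mass among the vertices of a cell, as in [9], and applying Jensen's inequality after an affine reweighting, the idea behind [5].

**Lemma 5.1.** *If the grid is fine, there is $Q\in\mathcal R$ such that $E^Qf\le Ef(\xi)$ for every convex $f$ on $\Xi$.*

**Proof.** Assume $\mu=0$. Given $\xi$, round the coordinates of $(1-\theta)\xi$ to neighboring grid values, independently and without bias. The result is $(1-\theta)\xi+Z$, with $E[Z\mid\xi]=0$ and $|Z_i|\le h_i$. Its distribution $Q$ lies in $\mathcal R$.

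If $|r_i|\le h_i$ for all $i$, then $1+r^{\mathsf T}\Sigma^{-1}x/\theta$ is a probability density with respect to the distribution of $\xi$. The reweighted distribution has mean $r/\theta$. Thus $r/\theta\in\Xi$, and Jensen's inequality gives
$$f(r/\theta)\le Ef(\xi)+\theta^{-1}r^{\mathsf T}\Sigma^{-1}E[\xi f(\xi)].$$
Since $EZ=0$, we get $Ef(Z/\theta)\le Ef(\xi)$. By convexity, $E^Qf\le(1-\theta)Ef(\xi)+\theta Ef(Z/\theta)\le Ef(\xi)$. □

Suppose first that the components are independent, with variances $0<\sigma_i^2<\bar\sigma_i^2=(\mu_i-a_i)(b_i-\mu_i)$. Let $V^{\rm ind}(f)$ be the infimum of $Ef(\xi)$ over all vectors in $\Xi$ with independent components having these means and variances. Let $EM$ be the Edmundson–Madansky upper bound, the expectation of $f$ under the product of the endpoint distributions.

Call a finite family $\mathcal Q_i$ of finitely supported distributions on $[a_i,b_i]$ *valid* if, for every convex $g$, $\min_{Q\in\mathcal Q_i}E^Qg$ is at most the GMP value of $g$ for component $i$.

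**Theorem 5.1.** *Let $f$ be convex on $\Xi$, and let $\xi$ have independent components as above. For valid families $\mathcal Q_1,\dots,\mathcal Q_{d-1}$ and a finite set $T_d\subset[a_d,b_d]$ of at least three nodes,*
$$Ef(\xi)\ge\Lambda^{(d)}:=\min_{Q_i\in\mathcal Q_i,\ i<d}\Lambda_{T_d}\big(x\mapsto E^{Q_1}\cdots E^{Q_{d-1}}f(\,\cdot\,,x)\big).$$

*(i) Let $\mathcal Q_i$ consist of the four distributions whose expectations are the four terms of (8), with parameters $y_i,z_i$. Let $T_d$ consist of the points in Corollary 3.1 for $y_d,z_d$. Then $\Lambda^{(d)}$ uses the same evaluations as the bound of [4, Theorem 5.1] and is at least as large. It is strictly larger if $f$ is strictly convex and $y_d,z_d$ are interior to their ranges.*

*(ii) Let each $T_i$ be a fine grid for component $i$ taken alone, and let $\mathcal Q_i$ be the set of vertices of its univariate polytope $\mathcal R$. These families are valid, and*
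$$0\le V^{\rm ind}(f)-\Lambda^{(d)}\le\big(EM-f(\mu)\big)\sum_{i=1}^d\eta_i,\qquad \eta_i=\frac{2h_i(b_i-a_i)}{\bar\sigma_i^2-\sigma_i^2}.$$

**Proof.** Integrating out all components but one leaves a convex function of that component. So the first $d-1$ marginals can be replaced in turn by members of $\mathcal Q_1,\dots,\mathcal Q_{d-1}$ without raising the expectation. Then apply Theorem 3.1 to the last component.

(i) The bound of [4, Theorem 5.1] is the same finite minimum with $L(y_d,z_d)$ in place of $\Lambda_{T_d}$. Apply Corollary 3.1 to each term.

(ii) Validity follows from Lemma 5.1. Optimality of $\Lambda_{T_d}$ gives $\Lambda_{T_d}(g)\ge\min_{Q\in\mathcal Q_d}E^Qg$. Hence $\Lambda^{(d)}\ge E^Qf$ for some product $Q$ of distributions $Q_i\in\mathcal Q_i$.

Let $\theta_i$ be the value of $\theta$ for component $i$. The variance of $Q_i$ is at least $(1-\theta_i)^2\sigma_i^2\ge\sigma_i^2-2h_i(b_i-a_i)$. Mixing $Q_i$ with the endpoint distribution, with weight at most $\eta_i$, makes its variance at least $\sigma_i^2$.

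The product of these mixtures is $P'=(1-\omega)Q+\omega Q'$, where $\omega\le\sum_i\eta_i$ and $Q'$ is a mixture of product distributions with mean $\mu$. Thus $E^{Q'}f\le EM$, while $E^Qf\ge f(\mu)$. Applying Lemma 2.1 to each coordinate gives
$$V^{\rm ind}(f)\le E^{P'}f\le E^Qf+\omega\big(EM-f(\mu)\big).\qquad\square$$

For $d=1$, part (ii) shows that equally spaced nodes give $V(f)-\Lambda_T(f)=O(1/n)$ for every convex $f$, Lipschitz or not. Lemma 5.1 also removes the need for independence.

**Theorem 5.2.** *Let $\xi$ be any random vector in $\Xi$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. For convex $f$ and a fine grid,*
$$Ef(\xi)\ge\min_{Q\in\mathcal R}E^Qf .$$
*If $f$ is continuous, then as $\max_ih_i\to0$ the value of this linear program tends to the infimum of $E^Pf$ over all $P$ on $\Xi$ with mean $\mu$ and covariance matrix $\Sigma$.*

**Proof.** The inequality is Lemma 5.1. It shows that the value of the linear program never exceeds the infimum. As the gaps tend to zero, so do $\theta$ and $D$. Every sequence of optimal distributions therefore has a subsequence converging weakly to a distribution on $\Xi$ with mean $\mu$ and covariance matrix $\Sigma$. Continuity of $f$ gives the reverse inequality in the limit. □

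As in [4], the number of evaluations grows exponentially with $d$. For $d\ge2$ we do not claim that these bounds are the best obtainable from their grids.

## 6. Computational results

We use Example 4.1 of [4], where $[a,b]=[0,6]$, $m=4$ and $\sigma^2=4$. For every function we take the same seven nodes,
$$T=\{0.5,\ 1,\ 2,\ 3,\ 4,\ 5,\ 5.5\}.$$
Only $i=5$ could contribute to $M_1$, and there $(m-u_5)(v_5-m)\le1$. So $M_1=+\infty$.

**Table 1.** The bounds of Jensen (JB) and Edirisinghe (EB), the optimized bound $L^*=\max_{y,z}L(y,z)$, the bound (3), and the GMP value. The columns JB, EB, $L^*$ and $V(f)$ are from [4, Table 1].

| $f(x)$ | JB | EB | $L^*$ | $\Lambda_T(f)$ | A minimizing triple | $V(f)$ |
|---|---|---|---|---|---|---|
| $x^2$ | 16 | 18 | 18.4 | 19.25 | $C_1,C_3,C_6$ | 20 |
| $x^3$ | 64 | 86 | 91.1 | 94.6 | $C_0,C_4,C_6$ | 100 |
| $x^4$ | 256 | 422 | 452.9 | 466.6 | $C_0,C_4,C_6$ | 500 |
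| $x^5$ | 1,024 | 2,094 | 2,237.0 | 2,297.1 | $C_0,C_5,C_7$ | 2,500 |

Finding $L^*$ takes two bisection searches. The seven fixed evaluations close between about 23% and 52% of the gap that those searches leave.

For $x^3$, the minimizing corners are $(0,-3/4)$, $(25/7,265/7)$ and $(11/2,311/2)$, with weights $47/275$, $196/675$ and $160/297$. The inadmissible triple $C_0,C_5,C_6$ would give only $93.3$. Replacing $f$ by the pointwise envelope of its convex interpolants is therefore strictly weaker than (3) here.

## 7. Summary

We have found the best lower bound on the expectation of a univariate convex function that follows from a bounded interval of support, two moments, and three or more function values. It is computed from intersections of secants and at most two quadratic inequalities. It dominates the bound of Dokov and Morton on their own nodes, strictly so for strictly convex functions and interior parameters. With adaptive nodes and a Lipschitz function, it approaches the GMP value at the optimal rate $n^{-2}$.

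For random vectors with independent components, we obtained a corresponding improvement and an explicit error estimate on fine grids. For a general nonsingular covariance matrix, we obtained a linear programming bound that converges when the function is continuous. We leave open an explicit form of the best bound from given function values in dimension two or more.
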